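\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
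\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{When One Precomputed Kernel Yields the Maximal Control Barrier Function for Static and Time-Varying Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthesizing a Control Barrier Function (CBF) under input constraints is expensive, and the result is tied to one state constraint. This paper determines when, for constraints on the position of a system, one offline computation yields the maximal CBF regardless of the obstacles. We study the max-plus convolution of the distance to the obstacles with a kernel that depends only on the dynamics. It is safe for every system and every static obstacle set. Away from narrow parts of the free space, and up to a saturation level, its loss at safe states is at most the distance by which the system can be forced to overshoot a ball that it is entering. If this overshoot vanishes beyond a radius $\rho^{*}$, the maximal safe set is recovered exactly wherever the free space is wider than $\rho^{*}$. We find $\rho^{*}=4R/3$ for a Dubins vehicle with turning radius $R$, and $\rho^{*}=V^{2}/A$ for a double integrator with speed and acceleration bounds $V$ and $A$. Under a point-avoidance assumption, the threshold is sharp: below it, no bounded number of distance values certifies all safe states. For systems of bounded speed that can outrun the obstacles, a finite-horizon kernel ensures safety for all times among obstacles that move and deform unpredictably at bounded speed, as long as the free space retains a minimum width. For integrators of order one and two, the unicycle and the bicycle, it gives the exact value of this game up to a saturation level, provided that the initial width has an explicit reserve. For one compact convex obstacle, the corresponding kernels are given in closed form.
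\end{abstract}

\section{Introduction}

A Control Barrier Function (CBF) records how much room a system needs in order to respect a state constraint, and thereby allows for the design of safety filters~\cite{Ames2017}. Under input constraints, this room depends on the future motion of the system. The least restrictive CBF is therefore the value function of an optimal control problem. It is costly to compute, and it becomes invalid when an obstacle changes its position or shape.

The problem addressed here is the following. Let a system $\dot{x}=f(x,u)$ with position $q=Px$ be given. One computation shall be carried out before the obstacles are known. Afterwards, a CBF for any obstacle set, static or time-varying, shall be obtained without solving a further control problem. We ask when this is possible without giving up any safe state.

\subsection{Related Work}

Hamilton-Jacobi reachability characterizes the maximal safe set for a given constraint~\cite{Mitchell2005,Choi2021}. Wiltz and Dimarogonas~\cite{Wiltz2025} identify the need for recomputation as a central shortcoming of CBF synthesis. They maximize $\min_{t}\{h(\bx(t))-\gamma t\}$ over a finite horizon and obtain, under regularity assumptions, a CBF $b$ for which $b(x)+\lambda(t)$ remains a CBF. This covers uniform shifts of one constraint function $h$. Their paper is our starting point. The shifts are studied further in~\cite{WiltzTV}, where the general treatment of time-varying constraints is described as open. In~\cite{WiltzEq}, equivariances are used to construct CBFs for new constraints from a known one.

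Covering the free space with simple sets is a classical way to obtain \emph{sufficient} conditions for safety. Examples are free balls~\cite{Quinlan1993}, evasive maneuvers~\cite{Fraichard2004} and precomputed tracking error bounds~\cite{Herbert2017}. Closest to our convex case, Trende and \"Ogren optimize over supporting half-spaces of an obstacle for the double integrator~\cite{Trende2025}, and derive a CBF for the Dubins car that is maximal relative to a half-plane~\cite{Trende2026}. Unpredictable obstacles are commonly over-approximated by growing sets~\cite{Berg2008,Wu2012}. We use these ideas. Our question is whether the resulting conditions are also \emph{necessary}. This is not evident, because a safe trajectory may pass through many simple sets without being able to remain in any of them.

Another line of work learns the map from the obstacles to the maximal safe set~\cite{Manda2024,Li2025,Jang2026}, or refines a value function after a change~\cite{Tonkens2026}. Max-plus methods~\cite{McEneaney2006} exploit that a value function depends max-plus linearly on its terminal payoff. It does not, in general, depend in this way on a state constraint. To our knowledge, the conditions under which it does for obstacle avoidance have not been characterized.

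\subsection{Contributions}

Let $h_{\calO}$ be the distance to a closed obstacle set $\calO$. Let $K(x,c)$ be the infimal radius of a ball around $c$ in which the system can remain forever when starting at $x$. We study
\begin{align*}
b_{\calO}(x)=\sup_{c}\,\{h_{\calO}(c)-K(x,c)\}.
\end{align*}
The scalar shift $\lambda$ of~\cite{Wiltz2025} is here replaced by one shift $h_{\calO}(c)$ for each center $c$. Our results are as follows.
\begin{itemize}
\item For every system, the loss of $b_{\calO}$ at safe states outside of narrow regions is bounded, up to a saturation level, by a quantity that depends only on the dynamics (Theorem~\ref{thm:static}). We call it the overshoot. It vanishes beyond the radius $4R/3$ for the Dubins vehicle and $V^{2}/A$ for the double integrator (Proposition~\ref{prop:radii}).
\item For systems that can avoid points (Assumption~\ref{ass:avoid}), the bound is tight within a factor of two, and the threshold for exactness is sharp. At any given width, either one distance value certifies each safe state, or no bounded number does (Theorem~\ref{thm:converse}, Corollary~\ref{cor:dichotomy}).
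\item For systems that can outrun the obstacles (Assumption~\ref{ass:maneuver}), one finite-horizon kernel ensures safety under all motions and deformations of bounded speed that preserve a minimum width (Theorem~\ref{thm:safety}). Given a reserve in the initial width, it is maximal up to a saturation level and an explicit loss, even in comparison with controllers that know the future (Theorem~\ref{thm:game}). The loss is zero for single and double integrators, the unicycle and the bicycle.
\item For a compact convex obstacle, half-spaces can replace balls, and neither a width condition nor a saturation is needed (Theorem~\ref{thm:convex}). For the four system classes just named, this gives the maximal CBF, where it is positive, as the supremum of an explicit expression over the unit sphere.
\end{itemize}
We make no maximality claim inside narrow passages and corners.

\subsection{Outline}

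Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:static} treats static obstacles and Section~\ref{sec:tv} time-varying ones. Section~\ref{sec:impl} comments on the implementation, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Sets are calligraphic and trajectories are boldface. The Euclidean norm is $|\cdot|$, and $a_{+}=\max\{a,0\}$. The open ball with center $c$ and radius $r$ is $\calB_{r}(c)$, and the closed ball is $\bar{\calB}_{r}(c)$. The Minkowski sum is $\oplus$, and $\sigma_{\calO}(p)=\sup_{y\in\calO}\ip{p}{y}$ is the support function of $\calO$. We abbreviate almost everywhere by a.e.

\section{Preliminaries}
\label{sec:prelim}

We consider the system
\begin{align}
\label{eq:dynamics}
\dot{x}=f(x,u),\qquad x\in\calX\subseteq\bbR^{n},\quad u\in\calU,
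\end{align}
with position $Px\in\bbR^{d}$, where $P$ is linear. The set $\calX$ encodes limits that do not depend on the obstacles, such as a speed limit. By $\calT(x)$ we denote the set of locally absolutely continuous solutions $\bx:[0,\infty)\to\calX$ with $\bx(0)=x$ under measurable inputs, and we write $\bq=P\bx$. Throughout, $\calT(x)$ is assumed to be nonempty for all $x\in\calX$. With $\calV(x)\coloneqq\{Pf(x,u)\,|\,u\in\calU\}$, we have $\dot{\bq}(t)\in\calV(\bx(t))$ a.e.

\subsection{Control Barrier Functions and Maximality}

An \emph{obstacle set} is a nonempty closed set $\calO\subseteq\bbR^{d}$. Its constraint function $h_{\calO}(y)\coloneqq\dist(y,\calO)$ is $1$-Lipschitz. We omit the index $\calO$ when it is clear. Since value functions need not be continuous, we define CBFs through trajectories. A differential version is given in Proposition~\ref{prop:dini}.

\begin{definition}
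\label{def:cbf}
A function $b:\calX\to[-\infty,\infty)$ is a \emph{CBF} for $\calO$ if $b(x)\leq h_{\calO}(Px)$ for all $x$, and if, whenever $b(x)>\ell>0$, some $\bx\in\calT(x)$ satisfies $b(\bx(t))>\ell$ for all $t\geq0$.
\end{definition}

The best clearance that can be kept forever is
\begin{align}
\label{eq:H}
H_{\calO}(x)\coloneqq\sup_{\bx\in\calT(x)}\,\inf_{t\geq0}h_{\calO}(\bq(t)).
\end{align}
Tails of trajectories are trajectories, so $H_{\calO}$ is a CBF. Every CBF satisfies $b\leq H_{\calO}$ by Definition~\ref{def:cbf}. We call $H_{\calO}$ the \emph{maximal CBF} and $\{H_{\calO}>0\}$ the \emph{maximal safe set}.

\subsection{Width and Reach}

The \emph{medial axis} $\calM_{\calO}$ is the set of points that have more than one nearest point in $\calO$. The \emph{reach}~\cite{Federer1959} is $\reach(\calO)\coloneqq\inf_{c\in\calM_{\calO}}h_{\calO}(c)$, where $\inf\emptyset=\infty$. We need a pointwise version.

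\begin{definition}
The \emph{width} of the free space at $y\in\bbR^{d}$ is
\begin{align*}
w_{\calO}(y)\coloneqq\inf\{h_{\calO}(c)\,|\,c\in\calM_{\calO},\ |y-c|<h_{\calO}(c)\}.
\end{align*}
\end{definition}

Thus, the width is measured as a radius. It is small if $y$ lies in a small free ball that touches $\calO$ twice. Clearly $w_{\calO}\geq\reach(\calO)$.

\begin{example}
\label{ex:width}
A convex obstacle has infinite reach. A union of closed convex sets with pairwise distances at least $2\rho$ has reach at least $\rho$. The complement of an open rectangular room has reach zero. However, if both sides of the room exceed $2\rho$, then $w>\rho$ outside of the four corner squares with side $2\rho$.
\end{example}

Free balls can be inflated until their radius equals the width. This is a local form of~\cite[Theorem~4.8(6)]{Federer1959}.

\begin{lemma}
\label{lem:inflate}
Let $|y-c|<h(c)\leq a\leq w(y)$ with $a<\infty$. Then there exists $c'$ with $h(c')=a=h(c)+|c'-c|$.
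\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\section{Problem Setting}
\label{sec:problem}

\subsection{Kernel and Overshoot}

The information that we compute in advance is the \emph{kernel}
\begin{align}
\label{eq:K}
K(x,c)\coloneqq\inf_{\bx\in\calT(x)}\,\sup_{t\geq0}|\bq(t)-c|\;\in[\,|Px-c|,\infty].
\end{align}
By the triangle inequality,
\begin{align}
\label{eq:Klip}
K(x,c)\leq K(x,c')+|c-c'|.
\end{align}
We say that $x$ \emph{approaches} $c$ if some $\bx\in\calT(x)$ satisfies $|\bq(t)-c|<|Px-c|$ for all sufficiently small $t>0$. In other words, the system can enter the ball around $c$ on whose boundary it is located.

\begin{definition}
For $\rho\geq0$, the \emph{overshoot} of~\eqref{eq:dynamics} is
\begin{align*}
\varepsilon(\rho)\coloneqq\sup\,\{K(x,c)-|Px-c|\}\in[0,\infty],
\end{align*}
where the supremum is over all $x$ and $c$ such that $x$ approaches $c$ and $|Px-c|>\rho$, and is zero if there are none. The \emph{critical radius} is $\rho^{*}\coloneqq\inf\{\rho\,|\,\varepsilon(\rho)=0\}$.
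\end{definition}

The overshoot is nonincreasing, and $\varepsilon(\rho)=0$ if and only if $\rho\geq\rho^{*}$. It should not be confused with a braking distance, since it only involves states that can already move inward.

\subsection{Objective}

We seek a CBF of the form $\sup_{c}\{h_{\calO}(c)-K'(x,c)\}$ with $K'$ independent of $\calO$. We want to bound its distance to $H_{\calO}$, to characterize when it yields the maximal safe set, and to extend it to obstacles whose future evolution is unknown.

\section{CBF Synthesis by Convolution}
\label{sec:static}

\subsection{Synthesis Approach}

Define
\begin{align}
\label{eq:b}
b_{\calO}(x)\coloneqq\sup_{c\in\bbR^{d}}\{h_{\calO}(c)-K(x,c)\}.
\end{align}
If $x=(q,z)$ and the system is invariant under translations of $q$, then $K$ depends only on $q-c$ and $z$. For each $z$, \eqref{eq:b} is then a convolution in which sum and product are replaced by supremum and sum. None of our theorems requires this invariance.

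\begin{proposition}
\label{prop:sound}
For every obstacle set, $b_{\calO}$ is a CBF. Moreover, if $\sup_{c}\{h_{\calO}(c)-K'(x,c)\}\leq H_{\calO}(x)$ holds for all $\calO$ and $x$, then $K'\geq K$.
\end{proposition}
\begin{proof}
Since $K(x,c)\geq|Px-c|$, we have $b_{\calO}(x)\leq h(Px)$. If $b_{\calO}(x)>\ell$, then $\sup_{t}|\bq(t)-c|<h(c)-\ell$ for some $c$ and some $\bx\in\calT(x)$. The tails of $\bx$ show that $b_{\calO}(\bx(t))>\ell$ for all $t$.

For the second claim, let $\calO$ be the complement of $\calB_{r}(c)$. Then $r-K'(x,c)\leq H_{\calO}(x)=(r-K(x,c))_{+}$. Let $r\to\infty$.
\end{proof}

\subsection{Maximality}

The next lemma is the basis of all our maximality results. It states that a safe path either fits into one large free ball, or moves inward near the boundary of a large free ball that contains its entire past. The parameter $\gamma$ is needed in Section~\ref{sec:tv}.

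\begin{lemma}
\label{lem:contact}
Let $\gamma\geq0$ and $\ell,T>0$. Let $\bq:[0,T]\to\bbR^{d}$ be continuous with
\begin{align}
\label{eq:safepath}
h(\bq(s))-\gamma s>\ell\qquad\forall s\in[0,T],
\end{align}
and let $a<\infty$ satisfy $\ell+\gamma T<a\leq w(\bq(0))$. Write
\begin{align}
\label{eq:psi}
\psi_{c}(s)\coloneqq|\bq(s)-c|+\gamma s.
\end{align}
Then, for every $\eta>0$, there exist $c$ and $t\in[0,T]$ with
\begin{align}
\label{eq:contain}
h(c)\geq a-\eta,\qquad\max_{s\in[0,t]}\psi_{c}(s)\leq a-\ell+\eta,
\end{align}
such that one of the following holds:
\begin{enumerate}
\item[(i)] $t=T$;
\item[(ii)] $\psi_{c}(s_{1})>\psi_{c}(s_{2})\geq a-\ell-\eta$ for some $s_{1}<s_{2}$ in $[0,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We follow the best ball around the path until its margin has dropped to $\ell$, and then examine where the path touches it.

\emph{Step 1:} Define
\begin{align*}
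F_{t}(c)\coloneqq\min\{h(c),a\}-\max_{s\in[0,t]}\psi_{c}(s).
\end{align*}
Since $F_{t}(c)\leq a-|\bq(0)-c|$, the maximum $m(t)\coloneqq\max_{c}F_{t}(c)$ exists. It is continuous in $t$, because $F_{t}(c)$ is continuous in $t$ uniformly in $c$. Moreover, $m(0)\geq F_{0}(\bq(0))>\ell$. Let $t$ be the first time with $m(t)=\ell$, or $t=T$ if there is none.

Let $c$ maximize $F_{t}$. From $F_{t}(c)\geq\ell>0$ we get $|\bq(0)-c|<h(c)$. If $h(c)<a$, then Lemma~\ref{lem:inflate} yields $c'$ with $h(c')=a$ and $F_{t}(c')\geq F_{t}(c)$. We may therefore assume $h(c)\geq a$, so that $\psi_{c}\leq a-\ell$ on $[0,t]$. If $t=T$, we have obtained~(i).

\emph{Step 2:} Let $t<T$. Then $m(t)=\ell$, and the contact set
\begin{align*}
\calI\coloneqq\{s\in[0,t]\,|\,\psi_{c}(s)=a-\ell\}
\end{align*}
is nonempty. For $s\in\calI$, we have $|\bq(s)-c|=a-\ell-\gamma s>0$, and we set $e(s)\coloneqq(\bq(s)-c)/|\bq(s)-c|$. We claim that $e(\cdot)$ is not constant on $\calI$.

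Suppose that $e(\cdot)\equiv e$. By Danskin's theorem~\cite{Danskin1967}, the one-sided directional derivative of a maximum over a compact family is the largest directional derivative among the active members. Hence, $\max_{s\leq t}\psi_{c}(s)$ has derivative $-1$ with respect to $c$ in direction $e$.

If $h(c)>a$, then $\min\{h,a\}$ is constant near $c$. If $h(c)=a$, the derivative of $h$ in direction $e$ is the minimum of $\ip{c-y}{e}/a$ over the nearest points $y\in\calO$ of $c$. It equals $-1$ only if $c+ae\in\calO$. In that case, any $s\in\calI$ would satisfy
\begin{align*}
h(\bq(s))\leq a-|\bq(s)-c|=\ell+\gamma s,
\end{align*}
contrary to~\eqref{eq:safepath}. In both cases, the derivative of $\min\{h,a\}$ thus exceeds $-1$. Therefore $F_{t}$ increases in direction $e$, which contradicts the choice of $c$.

\emph{Step 3:} Choose $s_{1}<s_{2}$ in $\calI$ with $e(s_{1})\neq e(s_{2})$. Let $c'\coloneqq c+\theta e(s_{2})$ with $0<\theta<\min\{\eta,a-\ell-\gamma T\}$. Then $c'$ satisfies~\eqref{eq:contain}, and $\psi_{c'}(s_{2})=a-\ell-\theta$. On the other hand,
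\begin{align*}
\psi_{c'}(s_{1})&\geq\ip{e(s_{1})}{\bq(s_{1})-c'}+\gamma s_{1}\\
&=a-\ell-\theta\ip{e(s_{1})}{e(s_{2})}>a-\ell-\theta.
\end{align*}
Hence (ii) holds for $c'$.
\end{proof}

\begin{theorem}
\label{thm:static}
Let $\calO$ be any obstacle set and $\rho\geq0$. At every state $x$ with $H_{\calO}(x)>0$ and $w_{\calO}(Px)>\rho$,
\begin{align}
\label{eq:main}
b_{\calO}(x)\geq\min\{H_{\calO}(x),\,w_{\calO}(Px)-\rho\}-\varepsilon(\rho).
\end{align}
In particular, at every state with $w_{\calO}(Px)>\rho^{*}$,
\begin{align*}
H_{\calO}(x)>0\iff b_{\calO}(x)>0,
\end{align*}
and $b_{\calO}(x)=H_{\calO}(x)$ if $0<H_{\calO}(x)\leq w_{\calO}(Px)-\rho^{*}$.
\end{theorem}
\begin{proof}
Let $0<\ell<\min\{H_{\calO}(x),w(Px)-\rho\}$, and let $\bx\in\calT(x)$ satisfy $h(\bq(s))>\ell$ for all $s\geq0$. Choose a finite $a$ with $\ell+\rho<a\leq w(Px)$, and $0<\eta<a-\ell-\rho$. We apply Lemma~\ref{lem:contact} with $\gamma=0$ for $T=1,2,\dots$

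Suppose that (ii) occurs for some $T$. Let $s$ be the last time in $[s_{1},s_{2}]$ with $\psi_{c}(s)\geq\psi_{c}(s_{1})$. Then $s<s_{2}$, and $\psi_{c}<\psi_{c}(s)$ on $(s,s_{2}]$. Thus $\bx(s)$ approaches $c$ from the distance $\psi_{c}(s)>\rho$, and $K(\bx(s),c)\leq\psi_{c}(s)+\varepsilon(\rho)$. We follow $\bx$ until time $s$ and then switch to a nearly optimal trajectory for $K(\bx(s),c)$. By~\eqref{eq:contain},
\begin{align}
\label{eq:Kbound}
h(c)\geq a-\eta,\qquad K(x,c)\leq a-\ell+\eta+\varepsilon(\rho).
\end{align}

Otherwise, (i) occurs for every $T$. The corresponding centers lie within $a-\ell+\eta$ of $Px$. Any accumulation point $c$ satisfies~\eqref{eq:contain} for all $t\geq0$, and hence also~\eqref{eq:Kbound}.

In both cases, $b_{\calO}(x)\geq\ell-2\eta-\varepsilon(\rho)$. Letting $\eta\downarrow0$ and taking the supremum over $\ell$ gives~\eqref{eq:main}. The remaining claims follow with $\rho=\rho^{*}$ and Proposition~\ref{prop:sound}.
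\end{proof}

The theorem requires no smoothness, convexity or controllability. It does not assert that safe trajectories stay in one free ball. Rather, it shows that a safe trajectory can be abandoned in time for one that does, up to the overshoot.

\subsection{Sharpness}

We now show that the overshoot is the correct measure of the loss, and that a positive overshoot cannot be repaired by combining boundedly many distance values.

\begin{assumption}
\label{ass:avoid}
For every $x\in\calX$ and every $y\neq Px$, there exists $\bx\in\calT(x)$ whose positions remain in a compact, nowhere dense set that does not contain $y$.
\end{assumption}

For $d\geq2$, this holds if the system can, from each state, either rest or follow each of two circles that meet only in $Px$. We say that points $c_{1},\dots,c_{J}$ \emph{certify} $x$ for $\calO$ if $H_{\calO'}(x)>0$ for every obstacle set $\calO'$ with $h_{\calO'}(c_{i})=h_{\calO}(c_{i})$ for all $i$. Any sound method that accesses the obstacles only through $J$ distance values, however they are selected and processed, can accept only states certified in this sense.

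\begin{theorem}
\label{thm:converse}
Let Assumption~\ref{ass:avoid} hold, let $0<\theta<\varepsilon(\rho)/2$, and let $J\in\mathbb{N}$. Then there exist $\calO$ and $x$ with
\begin{align*}
w_{\calO}(Px)>\rho,\qquad H_{\calO}(x)>0,\qquad b_{\calO}(x)<-\theta,
\end{align*}
such that no $J$ points certify $x$ for $\calO$.
\end{theorem}
\begin{proof}
Choose $x$ approaching some $c$ such that, with $q\coloneqq Px$ and $r\coloneqq|q-c|$, we have $r>\rho$ and $\Delta\coloneqq K(x,c)-r>2\theta$. We attach a thin escape channel to $\calB_{r}(c)$.

\emph{Step 1 (construction):} Follow an approaching trajectory for a short time. Then continue, by Assumption~\ref{ass:avoid}, within a compact, nowhere dense set $\calN$ with $q\notin\calN$. All positions lie in $\calZ\coloneqq\bar{\calB}_{r}(c)\cup\calN$. For $\ell\in(0,1]$, set
\begin{align*}
\calO_{\ell}\coloneqq\{y\,|\,\dist(y,\calZ)\geq\ell\},\qquad h_{\ell}\coloneqq h_{\calO_{\ell}}.
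\end{align*}
Then $H_{\calO_{\ell}}(x)\geq\ell>0$. As $\ell\downarrow0$, the sets $\calO_{\ell}$ increase to the complement of $\calZ$, which is dense in the complement of $\calB_{r}(c)$. Hence $h_{\ell}$ decreases to $h_{0}(y)\coloneqq(r-|y-c|)_{+}$. All these functions vanish outside of a fixed compact set. By Dini's theorem, $\eta_{\ell}\coloneqq\sup(h_{\ell}-h_{0})\to0$. We show that $\calO_{\ell}$ has the claimed properties for small $\ell$.

\emph{Step 2 (width):} Suppose that $w_{\calO_{\ell}}(q)\leq\rho$ along a sequence $\ell\to0$. Then there are $c_{\ell}\in\calM_{\calO_{\ell}}$ with $|q-c_{\ell}|<h_{\ell}(c_{\ell})\leq(\rho+r)/2$. Along a subsequence, $c_{\ell}\to c_{0}$ with $|q-c_{0}|\leq h_{0}(c_{0})<r$. This forces $c_{0}$ to lie on the segment from $q$ to $c$, with $c_{0}\neq c$.

The set $\calO_{\ell}$ is contained in $\calE_{\ell}\coloneqq\{y\,|\,|y-c|\geq r+\ell\}$. Since $q\notin\calN$, the two sets coincide in a fixed neighborhood of $q$ for small $\ell$. Hence $c_{\ell}\notin\calE_{\ell}$, both if $c_{0}=q$ and if $c_{0}\neq q$. The unique nearest point of $c_{\ell}$ in $\calE_{\ell}$ is its radial projection. This point tends to $q$ and thus belongs to $\calO_{\ell}$. It is therefore the unique nearest point in $\calO_{\ell}$, which contradicts $c_{\ell}\in\calM_{\calO_{\ell}}$.

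\emph{Step 3 (loss):} If $|c'-c|\leq r$, then \eqref{eq:Klip} gives $h_{0}(c')-K(x,c')\leq-\Delta$. For any $c'$, the inequality $|\bq(t)-c|\leq|\bq(t)-c'|+|c'-q|+r$ gives $K(x,c')\geq\Delta/2$. Hence $b_{\calO_{\ell}}(x)\leq\eta_{\ell}-\Delta/2<-\theta$ for small $\ell$.

\emph{Step 4 (certificates):} Let $(2J+1)\eta_{\ell}<\Delta$. Given $c_{1},\dots,c_{J}$, let $\calO'$ be the complement of the union of the balls $\calB_{h_{\ell}(c_{i})}(c_{i})$. Since $\calO'\supseteq\calO_{\ell}$, we have $h_{\calO'}(c_{i})=h_{\ell}(c_{i})$. Under $y\mapsto|y-c|$, each of these balls with center in $\bar{\calB}_{r}(c)$ is mapped into $[0,r+\eta_{\ell}]$. Each of the others is mapped into an interval of length $2\eta_{\ell}$. By continuity, a trajectory from $x$ that avoids $\calO'$ would satisfy
\begin{align*}
\sup_{t}|\bq(t)-c|\leq r+(2J+1)\eta_{\ell}<K(x,c),
\end{align*}
which is impossible. Thus $H_{\calO'}(x)=0$.
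\end{proof}

\begin{corollary}
\label{cor:dichotomy}
Under Assumption~\ref{ass:avoid}, the following are equivalent for each $\rho\geq0$:
\begin{enumerate}
\item $\rho\geq\rho^{*}$.
\item For all $\calO$ and $x$ with $w_{\calO}(Px)>\rho$ and $H_{\calO}(x)>0$, we have $b_{\calO}(x)>0$.
\item There is $J\in\mathbb{N}$ such that, for all such $\calO$ and $x$, some $J$ points certify $x$ for $\calO$.
\end{enumerate}
In this case, one can take $J=1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:static} gives 1)$\Rightarrow$2). A point $c$ with $h_{\calO}(c)>K(x,c)$ certifies $x$, which gives 2)$\Rightarrow$3) with $J=1$. Theorem~\ref{thm:converse} gives 3)$\Rightarrow$1).
\end{proof}

\section{Time-Varying Constraints}
\label{sec:tv}

Fix $\gamma\geq0$. We call a family of obstacle sets $(\calO_{t})_{t\geq0}$, with $h_{t}\coloneqq h_{\calO_{t}}$, a \emph{$(\gamma,\rho)$-evolution} if
\begin{subequations}
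\begin{align}
\label{eq:speed}
h_{t}&\geq h_{s}-\gamma(t-s)&&\forall t\geq s\geq0,\\
\label{eq:reach}
\reach(\calO_{t})&\geq\rho&&\forall t\geq0.
\end{align}
\end{subequations}
Any number of obstacles may translate, rotate and deform independently. They advance at speed at most $\gamma$ and may retreat arbitrarily fast. Some condition like~\eqref{eq:reach} is needed, since otherwise a spherical enclosure could shrink to a point. A controller is \emph{causal} if the trajectory on $[0,t]$ depends only on the obstacles during $[0,t]$.

\subsection{A Finite-Horizon Kernel}

We assume that the system can gain on a distant point faster than the obstacles advance. The initial setback shall be quadratic in its speed deficit, up to a constant $\bar{\varepsilon}$.

\begin{assumption}
\label{ass:maneuver}
There are $V,\kappa,r,S>0$ and $\bar{\varepsilon}\geq0$ such that the following holds with $D\coloneqq\bar{\varepsilon}+\kappa(V+\gamma)^{2}$. For all $x\in\calX$ and $v\in\calV(x)$, we have $|v|\leq V$. Moreover, for every $c$ with $|Px-c|\geq r$, there is $\bx\in\calT(x)$ for which $\psi_{c}$ in~\eqref{eq:psi} satisfies
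\begin{subequations}
\label{eq:maneuver}
\begin{align}
\psi_{c}(t)&\leq\psi_{c}(0)+\bar{\varepsilon}+\kappa\mu^{2}\qquad\forall t\in[0,S],\\
\psi_{c}(S)&\leq\psi_{c}(0)-D.
\end{align}
\end{subequations}
Here, $\mu\coloneqq(\gamma-\ip{p}{v})_{+}$ and $p\coloneqq(c-Px)/|c-Px|$.
\end{assumption}

Note that $\bar{\varepsilon}+\kappa\mu^{2}\leq D$. The assumption can be checked direction by direction.

\begin{proposition}
\label{prop:steer}
Let all velocities be bounded by $V$. Suppose that there are $\nu>\gamma$, $A,k>0$ and $\mu_{0}\geq0$ such that, for all $x$, $v\in\calV(x)$ and unit vectors $p$, some $\bx\in\calT(x)$ satisfies
\begin{align}
\label{eq:steer}
\ip{p}{\dot{\bq}(t)}\geq\min\{\nu,\ \gamma-\mu_{0}-k\mu+At\}\quad\text{a.e.},
\end{align}
where $\mu=(\gamma-\ip{p}{v})_{+}$. Then Assumption~\ref{ass:maneuver} holds with $\bar{\varepsilon}=2\mu_{0}^{2}/A$ and $\kappa=2k^{2}/A$.
\end{proposition}
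\begin{proof}
See the appendix, where $r$ and $S$ are given explicitly.
\end{proof}

In particular, consider any system of bounded speed that can attain a velocity component of at least $\nu>\gamma$ in any direction within a fixed time $\tau$, and hold it. Such a system satisfies~\eqref{eq:steer} with $\mu_{0}=V+\gamma+A\tau$, whatever its relative degree. Section~\ref{sec:examples} lists systems with $\mu_{0}=0$.

Set $T_{0}\coloneqq2\sqrt{\kappa D}$ and $T\coloneqq T_{0}+S$, and note that
\begin{align}
\label{eq:T0}
(V+\gamma)T_{0}\leq2D.
\end{align}
We define
\begin{align}
\label{eq:KT}
K_{T}(x,c)&\coloneqq\inf_{\substack{\bx\in\calT(x)\\ \vartheta\in[0,T]}}\max\Big\{\max_{s\in[0,\vartheta]}\psi_{c}(s),\,\psi_{c}(\vartheta)+D\Big\},\\
\label{eq:bT}
b_{T}(t,x)&\coloneqq\sup_{c\in\bbR^{d}}\{h_{t}(c)-K_{T}(x,c)\}.
\end{align}
Up to its sign, \eqref{eq:KT} is the predictive problem of~\cite{Wiltz2025} for the inside of a ball, with a terminal penalty instead of a terminal constraint. Evaluating $b_{T}(t,x)$ requires only the current obstacles. The choice $c=Px$, $\vartheta=0$ and the bound $K_{T}(x,c)\geq|Px-c|$ give
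\begin{align}
\label{eq:sandwich}
h_{t}(Px)-D\leq b_{T}(t,x)\leq h_{t}(Px).
\end{align}

\subsection{Safety}

\begin{theorem}
\label{thm:safety}
Let Assumption~\ref{ass:maneuver} hold, let $\delta\coloneqq\rho-r-D>0$, and let $-D<\ell<\delta$. If $b_{T}(t_{0},x)>\ell$, then a causal controller starting from $x$ at time $t_{0}$ ensures
\begin{align*}
h_{t}(\bq(t))\geq b_{T}(t,\bx(t))>\ell\qquad\forall t\geq t_{0}
\end{align*}
for every $(\gamma,\rho)$-evolution with the given $\calO_{t_{0}}$.
\end{theorem}
\begin{proof}
Fix $\ell'$ with $\ell<\ell'<\min\{b_{T}(t_{0},x),\delta\}$. A \emph{plan} at time $t$ consists of a center $c$, a trajectory from the current state, and a duration $\vartheta\leq T$, whose cost in~\eqref{eq:KT} is at most $h_{t}(c)-\ell'$. There is a plan at time $t_{0}$.

\emph{Step 1:} After a plan has been executed for a time $s\leq\vartheta$, the cost of its remainder is smaller by at least $\gamma s$. By~\eqref{eq:speed}, $h_{t}(c)$ has decreased by at most $\gamma s$. The remainder is thus again a plan, and $b_{T}\geq\ell'$ throughout the execution. At the end, the position $q$ satisfies $|q-c|+D\leq h_{t}(c)-\ell'$, so that
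\begin{align}
\label{eq:reserve}
h_{t}(q)\geq\ell'+D>0.
\end{align}

\emph{Step 2:} We show that~\eqref{eq:reserve} provides a new plan with duration at least $S'\coloneqq\min\{S,(\delta-\ell')/(V+\gamma)\}$. If $h_{t}(q)\geq\delta+D$, take $c=q$, $\vartheta=S'$ and any trajectory. The cost is at most $(V+\gamma)S'+D\leq h_{t}(q)-\ell'$.

Otherwise, $h_{t}(q)+r<\rho$. Lemma~\ref{lem:inflate} and~\eqref{eq:reach} yield $c$ with $|c-q|=r$ and $h_{t}(c)=h_{t}(q)+r$. The trajectory from Assumption~\ref{ass:maneuver} with $\vartheta=S$ costs at most $r+D\leq h_{t}(c)-\ell'$.

Each plan depends only on the obstacles at its starting time. Since $S'>0$, executing these plans in succession covers all $t\geq t_{0}$.
\end{proof}

Under standard regularity conditions, $b_{T}$ also satisfies a differential CBF inequality, stated with the upper Dini derivative. Its Lipschitz continuity is here a conclusion rather than a premise.

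\begin{proposition}
\label{prop:dini}
Let Assumption~\ref{ass:maneuver} hold and $\delta=\rho-r-D>0$. Let $\calX=\bbR^{n}$, let $\calU$ be compact, and let $f$ be continuous and $L$-Lipschitz in $x$, with $f(x,\calU)$ convex. Then, for every $(\gamma,\rho)$-evolution, $b_{T}(t,\cdot)$ has the Lipschitz constant $\|P\|e^{LT}$. Wherever $b_{T}(t,x)\geq0$, some $u\in\calU$ satisfies
\begin{align*}
\limsup_{s\downarrow0}\frac{b_{T}(t+s,x+sf(x,u))-b_{T}(t,x)}{s}\geq-\alpha(b_{T}(t,x))
\end{align*}
with $\alpha(\zeta)=(V+\gamma)\zeta/\delta$.
\end{proposition}
\begin{proof}
Applying the same input from two initial states and using Gr\"onwall's inequality gives the Lipschitz constant for $K_{T}(\cdot,c)$, and hence for $b_{T}(t,\cdot)$.

Let $\zeta=b_{T}(t,x)$ and let $s>0$ be small. If $\zeta<\delta$, Theorem~\ref{thm:safety} provides a state $x_{s}$, reached after time $s$, with $b_{T}(t+s,x_{s})\geq\zeta-s^{2}$. If $\zeta\geq\delta$, execute a plan for $\ell'=\zeta-s^{2}$, and continue arbitrarily if it ends early. Step~1 above and~\eqref{eq:sandwich} give $b_{T}(t+s,x_{s})\geq\zeta-s^{2}-(V+\gamma)s$. Since $f(x,\calU)$ is compact and convex, $(x_{s}-x)/s$ converges to some $f(x,u)$ along a sequence $s\downarrow0$. The Lipschitz bound completes the proof.
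\end{proof}

\subsection{Maximality}

For a given $\calO_{0}$, define
\begin{align*}
G(x)&\coloneqq\sup_{\text{causal controllers}}\ \inf_{(\calO_{t})}\ \inf_{t\geq0}h_{t}(\bq(t)),\\
G^{+}(x)&\coloneqq\inf_{(\calO_{t})}\ \sup_{\bx\in\calT(x)}\ \inf_{t\geq0}h_{t}(\bq(t)),
\end{align*}
where $(\calO_{t})$ ranges over all $(\gamma,\rho)$-evolutions starting at $\calO_{0}$. The function $G$ is the value of a game whose state includes the entire obstacle set. The function $G^{+}\geq G$ is the clearance that can be guaranteed if the evolution is revealed in advance.

\begin{theorem}
\label{thm:game}
Let Assumption~\ref{ass:maneuver} hold, let $\delta=\rho-r-D>0$, and let $\reach(\calO_{0})\geq\rho+2D$. Then $G(x)\geq\min\{b_{T}(0,x),\delta\}$, and
\begin{align}
\label{eq:game}
b_{T}(0,x)\geq\min\{G^{+}(x),\delta\}-\bar{\varepsilon}\qquad\text{if }G^{+}(x)>0.
\end{align}
In particular, if $\bar{\varepsilon}=0$, then for all $x$,
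\begin{align*}
\min\{b_{T}(0,x)_{+},\delta\}=\min\{G(x),\delta\}=\min\{G^{+}(x),\delta\}.
\end{align*}
\end{theorem}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:safety} and $G\geq0$. It remains to prove~\eqref{eq:game}. Let $0<\ell<\min\{G^{+}(x),\delta\}$ and write $h=h_{0}$. If $h(Px)\geq\ell+D$, then $b_{T}(0,x)\geq\ell$ by~\eqref{eq:sandwich}. Otherwise, let $\eta>0$ be so small that
\begin{align}
\label{eq:eta}
h(Px)+2\eta<\ell+D,\qquad\eta<\delta-\ell.
\end{align}

\emph{Step 1:} Consider $\calO_{t}\coloneqq\calO_{0}\oplus\bar{\calB}_{\gamma\min\{t,T_{0}\}}(0)$, for which $h_{t}=(h-\gamma\min\{t,T_{0}\})_{+}$. A point with two nearest points in $\calO_{t}$ also has two in $\calO_{0}$. By~\eqref{eq:T0}, this is therefore a $(\gamma,\rho)$-evolution. Since $G^{+}(x)>\ell$, some $\bx\in\calT(x)$ satisfies~\eqref{eq:safepath} on $[0,T_{0}]$.

We apply Lemma~\ref{lem:contact} on $[0,T_{0}]$ with $a=\rho+2D=\delta+r+3D$, and obtain $c$ and $t$. By~\eqref{eq:T0} and~\eqref{eq:eta}, all $s\leq T_{0}$ satisfy
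\begin{align}
\label{eq:far}
|\bq(s)-c|\geq h(c)-h(\bq(s))\geq a-\eta-\ell-3D>r.
\end{align}
Define the slack
\begin{align*}
g(s)\coloneqq h(c)-\ell+2\eta-\psi_{c}(s).
\end{align*}
By~\eqref{eq:contain}, $g\geq0$ on $[0,t]$. By~\eqref{eq:eta}, $g(0)<D$.

\emph{Step 2:} We claim that there is $s\in[0,t]$ at which $\dot{\bq}(s)$ exists, belongs to $\calV(\bx(s))$, and satisfies
\begin{align}
\label{eq:switch}
\kappa\,(\dot{\psi}_{c}(s))_{+}^{2}\leq g(s).
\end{align}
In case (ii), $\dot{\psi}_{c}<0$ on a set of positive measure, and the claim follows. In case (i), suppose that it fails. Then $\dot{g}<-\sqrt{g/\kappa}$ a.e. on $[0,T_{0}]$. Hence $g$ is strictly decreasing and positive on $[0,T_{0})$, and $\sqrt{g}$ decreases at a rate of at least $1/(2\sqrt{\kappa})$. This gives $T_{0}\leq2\sqrt{\kappa g(0)}<2\sqrt{\kappa D}=T_{0}$, a contradiction.

\emph{Step 3:} At time $s$, we switch to the trajectory from Assumption~\ref{ass:maneuver} for $v=\dot{\bq}(s)$. It is available by~\eqref{eq:far}, and $\mu=(\dot{\psi}_{c}(s))_{+}$. We take $\vartheta=s+S\leq T$ in~\eqref{eq:KT}. By~\eqref{eq:maneuver}, \eqref{eq:switch} and $g\geq0$ on $[0,s]$,
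\begin{align*}
K_{T}(x,c)\leq h(c)-\ell+2\eta+\bar{\varepsilon}.
\end{align*}
Thus $b_{T}(0,x)\geq\ell-2\eta-\bar{\varepsilon}$. Letting $\eta\downarrow0$ and taking the supremum over $\ell$ proves~\eqref{eq:game}.
\end{proof}

For $\bar{\varepsilon}=0$ and under the premises of the theorem, neither a longer prediction horizon nor a recomputation for the actual obstacles can enlarge the safe set $\{b_{T}(0,\cdot)>0\}$.

\subsection{Convex Obstacles}

Let $\calO_{0}=\calO$, and require only~\eqref{eq:speed} of the evolution. The worst case is then $\calO_{t}=\calO\oplus\bar{\calB}_{\gamma t}(0)$. Hence, the value of the game, with or without preview, is the positive part of
\begin{align*}
H^{\gamma}_{\calO}(x)\coloneqq\sup_{\bx\in\calT(x)}\,\inf_{t\geq0}\{h_{\calO}(\bq(t))-\gamma t\}.
\end{align*}
This is the objective of~\cite{Wiltz2025} on an infinite horizon. For convex $\calO$, the centers can be sent to infinity. For unit vectors $p$, let
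\begin{align*}
K_{\infty}(x,p)&\coloneqq\inf_{\bx\in\calT(x)}\,\sup_{t\geq0}\{\gamma t-\ip{p}{\bq(t)-Px}\},\\
b_{\infty}(x)&\coloneqq\sup_{|p|=1}\{\ip{p}{Px}-\sigma_{\calO}(p)-K_{\infty}(x,p)\}.
\end{align*}
Let $\varepsilon_{\infty}$ be the supremum of $K_{\infty}(x,p)$ over all $(x,p)$ with $\ip{p}{v}>\gamma$ for some $v\in\calV(x)$, and zero if there are none. Assumptions~\ref{ass:avoid} and~\ref{ass:maneuver} are not needed here.

\begin{theorem}
\label{thm:convex}
Let $\calO$ be compact and convex. Then $b_{\infty}\leq H^{\gamma}_{\calO}$, and $b_{\infty}(x)\geq H^{\gamma}_{\calO}(x)-\varepsilon_{\infty}$ whenever $H^{\gamma}_{\calO}(x)>0$.
\end{theorem}
\begin{proof}
By definition, $b_{\infty}(x)$ is the supremum over $p$ and $\bx\in\calT(x)$ of $\inf_{t}\phi_{p}(t)$, where
\begin{align*}
\phi_{p}(t)\coloneqq\ip{p}{\bq(t)}-\sigma_{\calO}(p)-\gamma t\leq h(\bq(t))-\gamma t.
\end{align*}
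This gives the first claim.

For the second, let $0<\ell<H^{\gamma}_{\calO}(x)$, and let $\bx\in\calT(x)$ satisfy~\eqref{eq:safepath} for all times. Fix $\eta>0$ and a horizon $N\in\mathbb{N}$. Since $w\equiv\infty$, Lemma~\ref{lem:contact} applies on $[0,N]$ for arbitrarily large $a$, and $|c|\to\infty$ as $a\to\infty$. In case (i), set $s=N$. In case (ii), choose $s\in(s_{1},s_{2})$ with $\dot{\bq}(s)\in\calV(\bx(s))$ and $\dot{\psi}_{c}(s)<0$. Let $p\coloneqq(c-\bq(s))/|c-\bq(s)|$.

As $a\to\infty$, we have $|y-c|=\ip{p}{c-y}+o(1)$ uniformly on the compact set $\calO\cup\bq([0,N])$. Hence $h(c)-\psi_{c}=\phi_{p}+o(1)$ uniformly on $[0,N]$. We fix $a$ so large that~\eqref{eq:contain} gives $\phi_{p}\geq\ell-3\eta$ on $[0,s]$.

In case (ii), $\ip{p}{\dot{\bq}(s)}>\gamma$, and thus $K_{\infty}(\bx(s),p)\leq\varepsilon_{\infty}$. Switching trajectories at time $s$ yields $b_{\infty}(x)\geq\ell-3\eta-\varepsilon_{\infty}$. If (i) occurs for every $N$, an accumulation point of the vectors $p$ yields $b_{\infty}(x)\geq\ell-3\eta$. As $\ell$ and $\eta$ were arbitrary, the claim follows.
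\end{proof}

\section{Implementation Remarks}
\label{sec:impl}

\subsection{Offline Computation}

For translation-invariant systems, $K$ and $K_{T}$ need to be computed only for $c=0$. Rotational symmetry reduces the domain further, as in~\cite{WiltzEq}. For the planar unicycle, each kernel is a function of two variables, namely the distance and the bearing of $c$.

\subsection{Finitely Many Centers}

In the proof of Theorem~\ref{thm:static}, the center satisfies $|c-Px|\leq a-\ell+\eta$, and this bound can be taken arbitrarily close to $\rho$. By~\eqref{eq:Klip}, moving $c$ by a distance $\Delta$ changes $h(c)-K(x,c)$ by at most $2\Delta$. Hence~\eqref{eq:main} persists if only centers with $|c-Px|\leq\rho$ are evaluated. Similarly, restricting the centers to a fixed grid with covering radius $\Delta$ costs at most $2\Delta$. The supremum over a fixed grid is still a CBF, by the proof of Proposition~\ref{prop:sound}.

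\section{Examples}
\label{sec:examples}

We consider the system classes for which~\cite{Wiltz2025} computes CBFs numerically. The unicycle is
\begin{align*}
\dot{q}=v\,(\cos\chi,\sin\chi),\qquad|\dot{\chi}|\leq\omega_{\max}.
\end{align*}
The bicycle, with slip angle $|\beta|\leq\beta_{\max}<\pi/2$ as its steering input and turning radius $R$, is
\begin{align*}
\dot{q}=v\,(\cos(\chi+\beta),\sin(\chi+\beta)),\qquad\dot{\chi}=\frac{v\sin\beta}{R\sin\beta_{\max}}.
\end{align*}
In both models, the speed $v\in[v_{\min},v_{\max}]$ is an input, and $v_{\min}>0$.

\subsection{Critical Radii}

A Dubins vehicle has its position and heading as states and follows arbitrary paths of curvature at most $1/R$ at unit speed.

\begin{proposition}
\label{prop:radii}
Let $d\geq2$. The Dubins vehicle has $\rho^{*}=4R/3$. The double integrator $\ddot{q}=u$ with $|\dot{q}|\leq V$ and $|u|\leq A$ has $\rho^{*}=V^{2}/A$. Both satisfy Assumption~\ref{ass:avoid}.
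\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

The unicycle has the same paths as the Dubins vehicle with $R=v_{\min}/\omega_{\max}$, and thus the same critical radius. By Example~\ref{ex:width}, formula~\eqref{eq:b} gives its maximal safe set among finitely many convex obstacles of any shape whose gaps exceed $8R/3$. It also does so in a rectangular room with sides longer than $8R/3$, outside of corner squares with side $8R/3$.

\subsection{Systems with $\bar{\varepsilon}=0$}

We verify~\eqref{eq:steer} with $\mu_{0}=0$, so that Theorem~\ref{thm:game} is exact.

\emph{Single integrator:} If $\calU$ is bounded and contains $\bar{\calB}_{\nu}(0)$ with $\nu>\gamma$, take $u=\nu p$.

\emph{Double integrator:} Let $\calU\supseteq\bar{\calB}_{A_{0}}(0)$ with $A_{0}>0$. Let the velocity be confined to a compact convex set that contains $\bar{\calB}_{\nu'}(0)$ with $\nu'>\gamma$. Choose $\nu\in(\gamma,\nu')$. Move the velocity toward $\nu'p$ at rate $A_{0}$ until $\ip{p}{\dot{\bq}}\geq\nu$, and then hold it. This gives~\eqref{eq:steer} with $k=1$ and $A=A_{0}(\nu'-\nu)/(2V)$.

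\emph{Unicycle and bicycle:} Let $\gamma<\nu<v_{\max}$. Let $\varphi_{0}\in[0,\pi]$ be the smallest angle between $p$ and a velocity in $\calV(x)$. Drive at full speed, turn the velocity toward $p$ as fast as possible, and then keep it aligned with $p$. This gives
\begin{align*}
\ip{p}{\dot{\bq}(t)}=v_{\max}\cos\big((\varphi_{0}-\omega t)_{+}\big),
\end{align*}
with $\omega=\omega_{\max}$ for the unicycle and $\omega=v_{\max}/R$ for the bicycle. Let $\varphi_{\gamma}=\arccos(\gamma/v_{\max})$, $\varphi_{\nu}=\arccos(\nu/v_{\max})$ and $\xi=(\varphi_{0}-\varphi_{\gamma})_{+}$. The cosine has slope at least $-1$, and at most $-\sin\varphi_{\nu}$ on $[\varphi_{\nu},\varphi_{\gamma}]$. Therefore,
\begin{align*}
\ip{p}{\dot{\bq}(t)}\geq\min\{\nu,\ \gamma-v_{\max}\xi+v_{\max}\omega t\sin\varphi_{\nu}\}.
\end{align*}
Finally, $\mu\geq v_{\min}(\cos\varphi_{\gamma}-\cos(\varphi_{\gamma}+\xi))$. Since $0<\varphi_{\gamma}\leq\pi/2$ and $\varphi_{\gamma}+\xi\leq\pi$, this is at least a positive constant times $\xi$. Hence~\eqref{eq:steer} holds.

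\subsection{Closed-Form Kernels for Convex Obstacles}

Suppose that one trajectory maximizes $\ip{p}{\dot{\bq}(t)}$ for all $t$ simultaneously, and that this maximum $m(t)$ is nondecreasing. Then $K_{\infty}=\int_{0}^{\infty}(\gamma-m(t))_{+}\,dt$. This applies to the following systems.
\begin{itemize}
\item For the single integrator with compact $\calU$, $K_{\infty}=0$ if $\sigma_{\calU}(p)\geq\gamma$, and $K_{\infty}=\infty$ otherwise.
\item For the double integrator with $|u_{i}|\leq A$ and $|\dot{q}_{i}|\leq V$,
\begin{align*}
m(t)=\sum\nolimits_{i}|p_{i}|\min\{\sgn(p_{i})\dot{q}_{i}+At,\,V\}.
\end{align*}
With $|u|\leq A$ and no speed limit, $K_{\infty}=(\gamma-\ip{p}{\dot{q}})_{+}^{2}/(2A)$.
\item For the unicycle with $\gamma\leq v_{\max}$,
\begin{align*}
K_{\infty}=\frac{1}{\omega_{\max}}\int_{0}^{\varphi_{0}}\Big(\gamma-\max_{v\in[v_{\min},v_{\max}]}v\cos\varphi\Big)_{+}d\varphi.
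\end{align*}
\end{itemize}
For the bicycle with $\gamma\leq v_{\max}$, we argue in terms of the arc length $s$. The elapsed time is at least $s/v_{\max}$, and the angle between $\dot{\bq}$ and $p$ is at least $(\varphi_{0}-s/R)_{+}$. The maneuver of the previous subsection attains both bounds, so that
\begin{align*}
K_{\infty}=R\int_{0}^{\varphi_{0}}\Big(\frac{\gamma}{v_{\max}}-\cos\varphi\Big)_{+}d\varphi.
\end{align*}
Each of these kernels vanishes if some admissible velocity has $\ip{p}{v}>\gamma$. Thus $\varepsilon_{\infty}=0$, and $(b_{\infty})_{+}=(H^{\gamma}_{\calO})_{+}$ for every compact convex obstacle. For $\gamma=0$, the quadratic kernel is the braking distance used in~\cite{Trende2025}. Theorem~\ref{thm:convex} shows that optimizing over the half-spaces there loses no safe state for a single static convex obstacle.

\subsection{A System of Higher Order}

Consider the triple integrator with $|\ddot{q}|\leq A$ and $|\dddot{q}|\leq j$, and let $\ip{p}{\dot{q}}>\gamma$. Move the acceleration linearly to $Ap$ within the time $2A/j$, and then hold it. During the transition, $\ip{p}{\dot{\bq}(t)}-\gamma\geq-At+jt^{2}/2$, and afterwards this difference is nonnegative. Integration gives
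\begin{align*}
\varepsilon_{\infty}\leq\frac{2A^{3}}{3j^{2}}.
\end{align*}
For $A=5\,\mathrm{m/s^{2}}$ and $j=50\,\mathrm{m/s^{3}}$, the loss in Theorem~\ref{thm:convex} is below $3.4\,\mathrm{cm}$, regardless of the speed and of the convex obstacle.

\section{Conclusion}
\label{sec:conclusion}

For position constraints, we have shown that the price of not recomputing a CBF outside of narrow regions is governed by the overshoot of the system. If the overshoot vanishes, one max-plus convolution yields the maximal safe set there. If it does not, and the system can avoid points, no bounded number of distance values suffices. A finite-horizon kernel extends safety and, with a reserve in the initial width, the maximality bound to obstacles that move and deform at a speed the system can outrun. The width required in the time-varying case is explicit but not claimed to be sharp. Its optimal value, as well as disturbances in the dynamics, remain to be studied.

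\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:inflate}]
The set $\calZ\coloneqq\{z\,|\,h(z)=h(c)+|z-c|\leq a\}$ is compact and contains $c$. Let $c'$ maximize $h$ on $\calZ$, and suppose that $h(c')<a$. Then $c'$ belongs to the open set
\begin{align*}
\calE\coloneqq\{z\,|\,|y-z|<h(z)<a\}.
\end{align*}
Since $a\leq w(y)$, this set does not meet the medial axis. On $\calE$, the nearest point $\pi(z)\in\calO$ is thus unique, and hence continuous in $z$.

Choose $s>0$ such that $\bar{\calB}_{s}(c')\subset\calE$ and $h>s$ on this ball. By Brouwer's theorem, the map $z\mapsto c'+s\,(z-\pi(z))/h(z)$ has a fixed point $z\in\bar{\calB}_{s}(c')$. Then $c'$ lies on the segment from $z$ to $\pi(z)$ at distance $s$ from $z$, and
\begin{align*}
h(z)=h(c')+s=h(c)+|c'-c|+s\geq h(c)+|z-c|.
\end{align*}
As $h$ is $1$-Lipschitz, equality holds. Hence $z\in\calZ$, which contradicts the choice of $c'$.
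\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
Let $\lambda\coloneqq\nu-\gamma$, and define
\begin{align*}
t_{1}\coloneqq\frac{2\mu_{0}+2k(V+\gamma)+\lambda}{A},\quad S\coloneqq t_{1}+\frac{4D}{\lambda},
\end{align*}
and $r\coloneqq2V^{2}S/\lambda$. Given $x$, $v$ and $c$, take $p$ as in Assumption~\ref{ass:maneuver} and the trajectory from~\eqref{eq:steer}. With $z(t)\coloneqq\bq(t)-Px$, the concavity of the square root gives
\begin{align*}
|\bq(t)-c|\leq|Px-c|-\ip{p}{z(t)}+\frac{|z(t)|^{2}}{2r}.
\end{align*}
We have $|z(t)|\leq Vt$, and $V^{2}s/r\leq\min\{\lambda/2,As/2\}$ for $s\in[0,S]$. With $m\coloneqq\mu_{0}+k\mu$, it follows for $t\leq S$ that
\begin{align*}
\psi_{c}(t)-\psi_{c}(0)&\leq\int_{0}^{t}\Big(\max\{-\lambda,\,m-As\}+\frac{V^{2}s}{r}\Big)ds\\
&\leq\int_{0}^{t}\max\{-\lambda/2,\ m-As/2\}\,ds.
\end{align*}
The last integral is at most $m^{2}/A\leq\bar{\varepsilon}+\kappa\mu^{2}\leq D$. Its integrand equals $-\lambda/2$ for $s\geq t_{1}$. At $t=S$, it is therefore at most $D-2D=-D$.
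\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radii}]
Unless it is at rest, each system can follow two circles on opposite sides of its velocity. Hence Assumption~\ref{ass:avoid} holds. Below, we take $c=0$ and write $q$ for the initial position and $r=|q|$. An approaching state satisfies $\ip{q}{\dot{q}}\leq0$, and strict inequality implies that the state approaches.

\emph{Dubins vehicle, upper bound:} Scale to $R=1$, and let $r\geq4/3$. We work in a plane through the origin that contains $q$ and $\dot{q}$. Let $n$ be a unit normal to $\dot{q}$ in this plane with $\ip{q}{n}\geq0$, and let $o\coloneqq q+n$. Then
\begin{align*}
5/3\leq\sqrt{r^{2}+1}\leq|o|\leq r+1.
\end{align*}
Follow the unit circle around $o$ to its point nearest to the origin. On the way, $|\bq|$ does not increase. Then switch to the opposite turning circle, whose center is $(|o|-2)\,o/|o|$. On it, $|\bq|\leq\max\{|o|-1,\,3-|o|\}\leq r$. Thus $K(x,0)=r$.

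\emph{Dubins vehicle, lower bound:} Let $0<r<4/3$ and $\dot{q}=-q/r$. We show that $K(x,0)\geq4/3$. Along any trajectory, set $s\coloneqq|\bq|$, $g\coloneqq\ip{\bq}{\dot{\bq}}$ and $m\coloneqq|\bq-g\dot{\bq}|$. Then $s^{2}=g^{2}+m^{2}$ and $\frac{d}{dt}(s^{2}/2)=g$. Since $\ddot{\bq}\perp\dot{\bq}$ and $|\ddot{\bq}|\leq1$, we have a.e.
\begin{align*}
|\dot{g}-1|\leq m,\qquad|\dot{m}|\leq|g|.
\end{align*}
As long as $g\leq0$, this gives $m\leq(r^{2}-s^{2})/2<8/9$ and $\dot{g}>1/9$. Hence $g$ reaches zero at a finite time $t_{1}$. There, $s_{1}\coloneqq s(t_{1})=m(t_{1})$ satisfies $s_{1}\leq(r^{2}-s_{1}^{2})/2$, and so $s_{1}<2/3$.

Immediately after $t_{1}$, we have $g>0$. As long as this persists, $s$ increases and $m\leq s_{1}+(s^{2}-s_{1}^{2})/2$. If $s\leq4/3$ held forever, then
\begin{align*}
g\geq s-m\geq(s-s_{1})\Big(1-\frac{4/3+s_{1}}{2}\Big),
\end{align*}
where the last factor is positive. Thus $g$ would remain positive and eventually be bounded away from zero. This forces $s\to\infty$, a contradiction.

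\emph{Double integrator, upper bound:} Let $r\geq V^{2}/A$ and $v_{0}\coloneqq|\dot{q}|$. If $v_{0}=0$, rest. Otherwise, coast to the point nearest to the origin, at distance $r'\leq r$, and then apply $u=-(v_{0}/r)^{2}\bq$. The position follows a possibly degenerate ellipse with semi-axes $r'$ and $r$. The speed is at most $v_{0}$, and $|u|\leq v_{0}^{2}/r\leq A$. Thus $K(x,0)=r$.

\emph{Double integrator, lower bound:} Let $0<r<V^{2}/A$, $|\dot{q}|=V$ and $\ip{q}{\dot{q}}=-\eta<0$. There are $t_{0},\theta>0$, independent of $\eta$ and of the input, such that a.e. on $[0,t_{0}]$,
\begin{align*}
\frac{d^{2}}{dt^{2}}\frac{|\bq|^{2}}{2}\geq(V-At)^{2}-A(r+Vt)\geq\theta.
\end{align*}
Hence $|\bq(t_{0})|^{2}\geq r^{2}-2\eta t_{0}+\theta t_{0}^{2}$, and $K(x,0)>r$ for small $\eta$.
\end{proof}

\end{document}
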